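# A Short Convergence Proof for Laue's Hybrid Semidefinite Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the hybrid algorithm of Laue (2012) has error at most $8C_f/(k+2)$ after $k$ iterations, with the original curvature constant and eigenvector accuracy. The proof compares the optimum with one rank-1 matrix and observes that $k(k+2)$ times the error grows by at most $8C_f$ per iteration. Like the original, it uses a trace bound on the iterates. We show separately that the statement is false without this bound, and that quadratic objectives do not need it.

## 1. Introduction

The problem studied in this paper is

$$
\min f(X) \quad \text{s.t.} \quad X \succeq 0, \tag{1}
$$

where $X$ is a symmetric $n\times n$ matrix, $f$ is convex and differentiable, and the minimum is attained at some $X^*$. Laue (2012) solves it by alternating rank-1 updates with local search on a factorization $X=VV^T$. His main result, Theorem 2 of that paper, bounds the error after $k$ iterations by $8C_f/(k+2)$.

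The original proof adds a slack variable, introduces a Wolfe dual, computes the duality gap through a Cholesky factorization, derives a descent inequality, and solves it by induction. Our proof (Theorem 1) keeps only the descent inequality. It has three displayed formulas and no lemmas.

One hypothesis needs care. The constant $C_f$ describes $f$ only on matrices of trace at most $t$. Laue introduces $t$ as a bound on $\mathrm{Tr}(X^*)$, but his Inequality (11) applies $C_f$ at the iterates, so $t$ must bound their traces too. We state this hypothesis explicitly and prove that it cannot be omitted.

### 1.1. Related Work

The analysis of Laue descends from Frank & Wolfe (1956), Clarkson (2008), and Hazan (2008). For compact domains, Jaggi (2011) proves the same bound under the same accuracy requirement.

The simplest earlier route we know is the textbook Frank-Wolfe proof, as presented by Pokutta (2023). It bounds the error by the Frank-Wolfe gap, derives a descent inequality, and ends with an induction that uses $(i+1)(i+3)\le(i+2)^2$. To apply it here, one must also solve the linear subproblem over matrices of trace at most $t$. The solution is either zero or of rank one, depending on the sign of an eigenvalue.

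Our proof builds on two known ideas. The first is to scale the search direction by the size of the optimum, as in analyses of matrix boosting (Zhang et al., 2012) and conic descent (Duchi et al., 2020; Li & Giannakis, 2023). The second is to replace the induction by a weighted sum (Freund & Grigas, 2016). The customary weights $i(i+1)$ leave the terms $(i+1)/(i+2)$ to be summed, and bounding each by one gives only $8C_f/(k+1)$. We use the weights $i(i+2)$, which leave a constant term and give exactly the required bound.

Conic descent needs no bound on its iterates. It relies instead on the identity $\nabla f(X)\bullet X=0$, obtained by minimizing along the ray through $X$. An arbitrary improvement step can destroy this identity, and none of our upper bounds requires it of the iterates. Aguirre et al. (2026) combine Laue's two-variable search with arbitrary improvement steps and analyze the resulting method through bounded sublevel sets.

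**Organization of the Paper** Section 2 recalls the algorithm. Sections 3.1 and 3.2 contain the setting and the complete proof. Sections 3.3 and 3.4 examine the trace hypothesis and are not needed for that proof.

## 2. The Hybrid Algorithm

We write $A\bullet B=\mathrm{Tr}(A^TB)$, and $\|\cdot\|$ for the Frobenius norm. Gradients are symmetric matrices.

---

**Algorithm 1** Hybrid Algorithm (Laue, 2012)

---

Start with a factor $V_0$ that has no columns, so that $X_0=0$. For $i=0,1,2,\dots$:

1. Find a unit vector $v_i$ with $v_i^T\nabla f(X_i)v_i\le\lambda_{\min}(\nabla f(X_i))+\tilde\varepsilon_i$.
2. Find $\alpha,\beta\ge0$ minimizing $f(\alpha X_i+\beta v_iv_i^T)$.
3. Starting from $[\sqrt\alpha\,V_i,\sqrt\beta\,v_i]$, run a local search on $f(VV^T)$. Call the result $V_{i+1}$ and put $X_{i+1}=V_{i+1}V_{i+1}^T$.

---

As in the original paper, Step 3 may be any procedure that does not increase $f$. Our upper bounds use Steps 2 and 3 only through $X_{i+1}\succeq0$ and

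$$
f(X_{i+1})\le f(\alpha X_i+\beta v_iv_i^T)\qquad\text{for all }\alpha,\beta\ge0. \tag{2}
$$

## 3. Analysis

### 3.1. The Curvature Constant

Let $h_i=f(X_i)-f(X^*)\ge0$. Fix $t>0$ with $\mathrm{Tr}(X^*)\le t$, and let $D_t=\{X\succeq0 \mid \mathrm{Tr}(X)\le t\}$. The curvature constant $C_f$, assumed finite, is the least number such that

$$
f(X+\gamma(Z-X))\le f(X)+\gamma\,\nabla f(X)\bullet(Z-X)+\gamma^2C_f \tag{3}
$$

for all $X,Z\in D_t$ and $\gamma\in[0,1]$. This is Laue's constant. He defines it after padding each $X\in D_t$ with a diagonal entry $t-\mathrm{Tr}(X)$, on which the objective does not depend.

His accuracy requirement is

$$
t\,\tilde\varepsilon_i\le\frac{2C_f}{i+2}. \tag{4}
$$

For the target $\varepsilon=8C_f/(k+2)$, the constant choice $\tilde\varepsilon_i=\varepsilon/(4t)$ satisfies (4) for all $i<k$.

### 3.2. Convergence Analysis

**Theorem 1** (Laue's Theorem 2)**.** *Let $k\ge1$. If $X_i\in D_t$ and (4) holds for all $i<k$, then*

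$$
f(X_k)-f(X^*)\le\frac{8C_f}{k+2}.
$$

*Proof.* Fix $i<k$ and put $G=\nabla f(X_i)$, $\gamma=\frac2{i+2}$, and $Z=\mathrm{Tr}(X^*)\,v_iv_i^T\in D_t$. Step 1 says that $G\succeq(v_i^TGv_i-\tilde\varepsilon_i)I$. Taking the inner product with $X^*\succeq0$ gives

$$
G\bullet Z\le G\bullet X^*+t\,\tilde\varepsilon_i. \tag{5}
$$

Therefore

$$
\begin{aligned}
h_{i+1}&\le h_i+\gamma\,G\bullet(Z-X_i)+\gamma^2C_f &&\text{by (2) and (3)}\\
&\le h_i+\gamma\,G\bullet(X^*-X_i)+2\gamma^2C_f &&\text{by (5) and (4)}\\
&\le(1-\gamma)h_i+2\gamma^2C_f &&\text{by convexity.}
\end{aligned}
$$

Multiplying by $(i+2)^2\ge(i+1)(i+3)$ yields

$$
(i+1)(i+3)\,h_{i+1}\le i(i+2)\,h_i+8C_f.
$$

So $i(i+2)h_i$ starts at zero and grows by at most $8C_f$ per iteration. Hence $k(k+2)h_k\le8C_fk$. $\square$

By (2), the values $f(X_i)$ never increase. The hypothesis $X_i\in D_t$ is therefore automatic when $t$ bounds the trace on $\{X\succeq0\mid f(X)\le f(0)\}$.

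### 3.3. The Trace Bound Cannot Be Omitted

If $t$ bounds only $\mathrm{Tr}(X^*)$, the conclusion of Theorem 1 fails, and it still fails when 8 is replaced by any other constant.

**Proposition 2.** *For every $n\ge3$ there is a convex $f$ with Lipschitz gradient such that $\mathrm{Tr}(X^*)\le t=6$ and $C_f\le50000$, while a run of Algorithm 1 has $h_i\ge1/16$ for all $i<n$. The run uses exact eigenvectors and exact local minima.*

*Proof.* Write $x_j=X_{jj}$. Put $b_1=9$ and $b_j=2^{-j}$ for $2\le j\le n$, and define

$$
\begin{aligned}
\rho(X)&=\Big((x_1+8x_n-9)^2+\frac{x_n^2}{16}+\sum_{j=2}^{n-1}(x_j-b_j)^2+\sum_{j\ne l}X_{jl}^2+b_n^2\Big)^{1/2},\\
f(X)&=\rho(X)+\tfrac14(1-x_n)^2+5\max(0,1-x_1)^2 .
\end{aligned}
$$

Here $\rho=(\|\mathcal AX-c\|^2+b_n^2)^{1/2}$ for a vector $c$ and an injective linear map $\mathcal A$ of operator norm at most 9. So $\rho$ is strictly convex, and its Hessian has operator norm at most $81/\rho\le 81/b_n$. Thus $f$ is strictly convex with Lipschitz gradient.

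*The optimum.* If $x_n=s$, then

$$
f(X)\ge\phi(s):=\sqrt{b_n^2+s^2/16}+\tfrac14(1-s)^2 .
$$

For $s\in[0,1]$, equality holds at $\mathrm{diag}(9-8s,b_2,\dots,b_{n-1},s)$. Since $\phi'(1/2)\le0\le\phi'(1)$, the optimum $X^*$ is this matrix for some $s\in[1/2,1]$. Its trace is at most $9-7s+1/2\le6$. Moreover, $\phi(0)=b_n+1/4$ and $\phi(1/2)\le b_n+3/16$. So every $X$ with $x_n=0$ has error at least $1/16$.

*The curvature.* On $D_6$, either $x_n\ge1/4$ or $x_1+8x_n\le8$. In both cases $\rho\ge1/16$. Hence $\nabla f$ is Lipschitz on $D_6$ with constant $81\cdot16+11=1307$. Since $\|Z-X\|^2\le2t^2$ for $X,Z\in D_t$, we get $C_f\le36\cdot1307<50000$.

*The rank-1 updates.* For $0\le i<n$, let $B_i=\mathrm{diag}(b_1,\dots,b_i,0,\dots,0)$ and $\rho_i=\rho(B_i)=(\sum_{j>i}b_j^2)^{1/2}$. These matrices have $x_n=0$, so it suffices to show that they form a run.

The matrix $-\nabla f(B_i)$ is diagonal. For $i=0$, its first entry exceeds 10 and all others are below 9. For $i\ge1$, its $j$-th entry is

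$$
0\quad(j\le i),\qquad b_j/\rho_i\quad(i<j<n),\qquad 1/2\quad(j=n),
$$

and $\rho_i<2b_{i+1}\le b_i$. So for $i\le n-2$, Step 1 at $B_i$ returns the coordinate vector $\pm e_{i+1}$. The gradient at $B_{i+1}=B_i+b_{i+1}e_{i+1}e_{i+1}^T$ is orthogonal to both $B_i$ and $e_{i+1}e_{i+1}^T$. By strict convexity, Step 2 returns $B_{i+1}$.

*The local search.* It remains to show that $B_i$, for $i\ge1$, is a local minimum among positive semidefinite matrices of rank at most $i$. Step 3 then starts at a local minimum and may stay there. Near $B_i$, such a matrix has the form

$$
X=\begin{pmatrix}P&Q\\Q^T&Q^TP^{-1}Q\end{pmatrix}
$$

with $P\succ0$ of size $i\times i$. Let $\bar X$ be the diagonal part of $X$. The diagonal entries of $-\nabla f(B_i)$ lie in $[0,1]$, and the first $i$ vanish. Convexity therefore gives

$$
f(\bar X)-f(B_i)\ge-\mathrm{Tr}(Q^TP^{-1}Q)\ge-\frac{\|Q\|^2}{\lambda_{\min}(P)}.
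$$

On the other hand,

$$
f(X)-f(\bar X)=\frac{\rho(X)^2-\rho(\bar X)^2}{\rho(X)+\rho(\bar X)}\ge\frac{\|Q\|^2}{\rho(X)}.
$$

Since $\rho_i<b_i$, we have $\rho(X)<\lambda_{\min}(P)$ near $B_i$. Adding the two estimates gives $f(X)\ge f(B_i)$. $\square$

### 3.4. Iterates of Arbitrary Trace

The iterates may leave $D_t$ if the curvature is also controlled outside it. In this section, let $f$ be convex and differentiable on all symmetric matrices, and let $K$ satisfy

$$
f(X+\gamma(Z-Z'))\le f(X)+\gamma\,\nabla f(X)\bullet(Z-Z')+\gamma^2K \tag{6}
$$

for all $X\succeq0$, all $Z,Z'\in D_t$, and all $\gamma\in[0,1]$.

For quadratic $f$, such as the squared loss in matrix completion, the linearization error does not depend on the base point, so we may take $K=C_f$. If $\nabla f$ is $L$-Lipschitz, we may take $K=Lt^2$, which is also the usual upper bound on $C_f$.

**Theorem 3.** *If $\tilde\varepsilon_i\le\tilde\varepsilon$ for all $i$, then for every $k\ge1$,*

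$$
f(X_k)-f(X^*)\le\frac{6K}{k+2}+t\,\tilde\varepsilon .
$$

*In particular, for $\varepsilon=8K/(k+2)$, Laue's choice $\tilde\varepsilon=\varepsilon/(4t)$ gives error at most $\varepsilon$.*

*Proof.* Take $Z$ and $\gamma$ as in the proof of Theorem 1. Inequality (5) did not use $X_i\in D_t$. Together with (6), it shows that $W=X_i+\gamma(Z-X^*)$ satisfies $f(W)\le f(X_i)+\gamma t\tilde\varepsilon+\gamma^2K$. Since

$$
\frac{X_i+\gamma Z}{1+\gamma}=\frac{W+\gamma X^*}{1+\gamma},
$$

Inequality (2) and convexity give $(1+\gamma)f(X_{i+1})\le f(W)+\gamma f(X^*)$. With $u_i=h_i-t\tilde\varepsilon$, we obtain $(1+\gamma)u_{i+1}\le u_i+\gamma^2K$. Multiplying by $(i+2)(i+3)$ and using $4(i+3)/(i+2)\le6$ yields

$$
(i+3)(i+4)\,u_{i+1}\le(i+2)(i+3)\,u_i+6K .
$$

Optimality gives $\nabla f(X^*)\bullet X^*\ge0$. So (6) with $X=Z'=X^*$, $Z=0$, and $\gamma=1$ shows that $u_0\le h_0\le K$. Summing over $i<k$ gives $(k+2)(k+3)u_k\le6K(k+1)$, which implies the claim. $\square$

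## 4. Discussion

The proof of Theorem 1 is still a Frank-Wolfe argument, and its descent inequality is the classical one. The savings come before and after that inequality. Comparing $X^*$ with a rank-1 matrix of the same trace removes the slack variable, the dual problem, the linear subproblem, and the case distinction on the eigenvalue. The weights $i(i+2)$ remove the induction hypothesis and its base case, and leave no sum to estimate.

The constant, the eigenvector accuracy, and the freedom in the local search are all unchanged. The trace hypothesis used tacitly in the original proof cannot be dropped in general, but Theorem 3 recovers the original guarantee without it for quadratic objectives.
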